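# Reordering and hierarchical compression of nonlocal operators with finite interaction distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchically semiseparable (HSS) compression performs poorly on nonlocal operators whose kernels are cut off at a finite horizon. We ask whether a different clustering of the unknowns repairs this, and we estimate the least HSS rank over all cluster trees for the midpoint discretization on $N$ uniform nodes.

On the unit interval we treat asymptotically smooth kernels with a truncation of finite order, at a tolerance equal to a sufficiently high fixed power of $1/N$. The answer depends on the dynamics of the two maps, assumed increasing, that send a point to the ends of its horizon. For symmetric horizons, folding the interval gives rank $O(\log^2N)$ and a direct solver of cost $O(N\log^4N)$. For an affine horizon $\delta(x)$ with $\delta(0)+\delta(1)<1$, the rank is a Diophantine function of the slope up to logarithms, and is $N^{1/2+o(1)}$ for almost every slope. For every sufficiently small multiple of a positive non-affine $C^2$ profile it is at least $cN/\log N$. For the Gaussian horizon tested by Tian and Engquist it is exactly of order $N/\log N$.

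On the unit cube in dimension $d\ge2$, a jump at a smooth horizon with $|\nabla\delta|<1$ and $\delta<\sqrt d/2$ forces rank at least $c\min\{N,\epsilon^{-2d/(d+1)}\}$ at tolerance $\epsilon$, even when the horizon is constant.

## 1. Introduction

Peridynamics and nonlocal diffusion replace derivatives by integrals over a ball, whose radius is called the horizon [6, 19]. The model operator is

$$
\mathcal Lu(x)=\int\omega(x,y)\,(u(y)-u(x))\,dy,\qquad
\omega(x,y)=\frac{C(x,y)}{\delta(x,y)^{d+2}}\,\gamma\Big(\frac{|y-x|}{\delta(x,y)}\Big), \tag{1.1}
$$

where $\gamma(s)=0$ for $s\ge1$. The operator is of *divergence type* if $C$ and $\delta$ are symmetric, and of *non-divergence type* if they depend on $x$ alone. For a fixed horizon its discretization is a dense matrix.

Tian and Engquist [21] applied the hierarchical interpolative factorization (HIF) of [9] to such matrices. They observed that compression is lost when $\gamma$ is insufficiently regular at $s=1$. Their remedy is a fast matrix-vector product, and inversion is left to a Krylov method. The later fast solvers known to us also iterate or use translation invariance; see [6, Section 12] and [13, 14].

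The experiments in [21] group the unknowns by position. However, HSS solvers, to which HIF reduces in one dimension, can be run on any binary tree of index sets. This raises the question studied here: *is the loss of compression a property of the operator, or only of the tree?*

Let $\Omega=[0,1]^d$ be divided into $N$ cubes of side $h$, with the nodes $x_i$ at their centres. Let $A_{ij}=h^d\omega(x_i,x_j)$ for $i\ne j$; the diagonal of $A$ is arbitrary. For a matrix $B$ and a set $S$ of nodes, put

$$
r_B(S)=\max\{\operatorname{rank}B[S,S^c],\ \operatorname{rank}B[S^c,S]\}.
$$

A cluster tree $\mathcal T$ is a rooted binary tree whose leaves are the nodes. A cluster is the set of leaves below a vertex. We study

$$
R_\epsilon=\min_{\mathcal T}\ \min_{\|A-B\|\le\epsilon}\ \max_{S\in\mathcal T}\ r_B(S),
$$

where $\|\cdot\|$ is the spectral norm. A nonsingular system given in HSS form of rank $r$ can be solved in $O(Nr^2)$ operations [4].

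The table lists the results for $d=1$. It assumes conditions (A1)–(A4) of Section 2 and $\epsilon=N^{-s}$ with fixed $s>2\nu+2$, where $\nu$ is the order to which the kernel vanishes at the horizon.

| Horizon | $R_\epsilon$ | Theorem |
|---|---|---|
| symmetric, in particular constant | $O(\log^2N)$ | 3.1 |
| $\delta(x)=\delta_0+bx$, almost every $b$ | $N^{1/2+o(1)}$ | 3.2 |
| $\delta(x)=\eta D(x)$, $D\in C^2$ positive and not affine, $\eta$ small | at least $cN/\log N$ | 2.4 |
| the horizon (1.2) | of order $N/\log N$ | 3.3 |

The last line concerns the heterogeneous test case of [21],

$$
\delta(x)=\tfrac14\big(1+e^{-20(x-1/2)^2}\big). \tag{1.2}
$$

For this operator the best tree lowers the rank by exactly one logarithm. If the horizon is replaced by $(\delta(x)+\delta(y))/2$, the rank falls to $O(\log^2N)$. Theorem 2.5 shows that in dimension $d\ge2$ no tree removes the effect of a jump, even for a constant horizon $\delta<\sqrt d/2$. All lower bounds concern the HSS format. They make no claim about strongly admissible formats, or about the additional skeletonization that HIF performs when $d\ge2$.

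The closest earlier work is in graph theory, where the analogue of $R_0$ is the rank-width [17]. Ganian et al. [7, Section 5] show that interval graphs of bounded span have bounded clique-width if the lengths come from a finite set of rationals, and can have unbounded clique-width for two incommensurable lengths. This is a qualitative precursor of Theorems 3.1 and 3.2. For a constant horizon, our folding is also the method of steps for delay equations [1]. DeHaan and Lee [5] show that every interval graph acquires bounded rank-width after a small fraction of its edges is deleted.

Triangular submatrices were used to bound rank-width by Jelínek [10], and were combined with edge expansion in [3]. Our graphs have degree of order $N$ and we need numerical ranks, so we work with a sparse graph along the horizon and add a determinant estimate. The order $N/\log N$ is familiar as the bisection width of de Bruijn graphs [12], which discretize the doubling map. We know of no earlier estimate of $R_\epsilon$ for the operators (1.1).

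Section 2 relates ranks to almost invariant subsets of the domain and proves the lower bounds for curved horizons and for $d\ge2$. Section 3 constructs the orderings and shows, in two examples, that they are sharp.

## 2. The role of the horizon maps

Except in Section 2.3 we take $d=1$ and write

$$
\omega(x,y)=k(x,y)\,\chi\big(\phi_-(x)<y<\phi_+(x)\big).
$$

We use the following conditions.

- **(A1)** The *horizon maps* $\phi_\pm:\Omega\to\mathbb R$ are $C^2$, with $\phi_\pm'>0$ and $\phi_-(x)<x<\phi_+(x)$.
- **(A2)** There are $C_0\ge1$ and $a\ge0$ such that $|\partial_y^jk(x,y)|\le C_0^{j+1}j!\,|x-y|^{-a-j}$ for all $j\ge0$ and all $x\ne y$ in $\Omega$.
- **(A3)** There are an integer $\nu\ge0$ and $d_0>0$ such that $c|y-\phi_\pm(x)|^\nu\le k(x,y)\le C|y-\phi_\pm(x)|^\nu$ whenever $y$ is inside the horizon of $x$ and within $d_0$ of $\phi_\pm(x)$.
- **(A4)** $\phi_+(0)<\phi_-(1)$.

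We may assume $2d_0\le\min|\phi_\pm(x)-x|$. Positive constants $c,C$ may depend on the kernel and the horizon, but never on $N$, $\epsilon$ or the tree.

In the non-divergence case $\phi_\pm(x)=x\pm\delta(x)$. Then (A1) asks for a positive $\delta\in C^2$ with $|\delta'|<1$, and (A4) reads $\delta(0)+\delta(1)<1$. Conditions (A2) and (A3) hold for the kernels considered in [21]. We have $\nu=0$ for $\gamma=1/s$ and $\nu=1$ for $\gamma=(1-s)/s$. We have $\nu=K+1$ after subtracting from $1/s$ the even polynomial of degree $2K$ that matches it to order $K$ at $s=1$. In the divergence case, (A1)–(A3) hold for these kernels if $C$ and $\delta$ are positive and analytic and $|\partial_x\delta|<1$.

For $0<\epsilon\le1$ put

$$
\Lambda=\log N\,\log(N/\epsilon).
$$

We call the kernel *polynomial* if $k(x,\cdot)$ is a polynomial of bounded degree, as in the second part of the splitting in [21]. For polynomial kernels we set $\Lambda=1$, and the upper bounds expressed through $\Lambda$ also hold at $\epsilon=0$.

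### 2.1. Cuts of the interval

Let $E\subset\Omega$ be a finite union of intervals. Let $p(E)$ be the number of its boundary points relative to $\Omega$, and measure its failure to be invariant by

$$
\mu(E)=\sum_\pm\big|\{x\in\Omega:\ \phi_\pm(x)\in\Omega,\ 1_E(\phi_\pm(x))\ne1_E(x)\}\big|.
$$

Call $E$ *balanced* if $1/25\le|E|\le24/25$, and set

$$
W(n)=\inf\{p(E)+n\mu(E):\ E\text{ balanced}\}\ \ge1 .
$$

The next two lemmas bound ranks from above and below by these quantities.

**Lemma 2.1.** *Assume (A1) and (A2). There is a matrix $\tilde A$ with $\|A-\tilde A\|\le\epsilon$ such that*

$$
r_{\tilde A}(S)\le e+N\mu(E)+C\Lambda\,(p(E)+1)
$$

*whenever $S$ differs in at most $e$ nodes from the set of nodes in a finite union of intervals $E$.*

*Proof.* For a polynomial kernel take $\tilde A=A$. Otherwise, for each node $x$, take the maximal dyadic intervals $I\subset\Omega$ with $|I|\ge h$ and $\operatorname{dist}(x,I)\ge2C_0|I|$. They cover every node at distance more than $Ch$ from $x$. By maximality they satisfy $\operatorname{dist}(x,I)\le C|I|$.

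On each such $I$, replace $k(x,\cdot)$ by its interpolant at $q$ points. Keep the cutoff at $\phi_\pm(x)$ and the remaining entries. By (A2) the kernel changes by at most $C2^{-q}N^a$, so some $q=O(\log(N/\epsilon))$ gives $\|A-\tilde A\|\le\epsilon$.

Moving one node across a cut raises the rank by at most one, so we may assume $e=0$. Call a node $x$ *bad* if, for one of the signs, $\phi_\pm(x)$ lies in $\Omega$ on the other side of the cut. The sets defining $\mu(E)$ consist of $O(p(E)+1)$ intervals. Hence there are at most $N\mu(E)+C(p(E)+1)$ bad nodes, and we discard their rows.

Let $x\in E$ be a remaining node and let $J$ be a component of $\Omega\setminus E$. Since $J$ contains neither of the points $\phi_\pm(x)$, it lies wholly inside or wholly outside the horizon of $x$. Since $x\notin J$, any dyadic interval $I$ used for $x$ that meets $J$ lies within $C|I|$ of an endpoint of $J$. There are $O(\log N)$ such intervals in all, and the unmodified entries lie within $Ch$ of an endpoint of $J$.

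Thus the restrictions to $J$ of all remaining rows lie in one space of dimension $O(q\log N)=O(\Lambda)$. For a polynomial kernel the dimension is $O(1)$. Sum over $J$, and repeat with $E$ and its complement exchanged. ∎

**Lemma 2.2.** *Assume (A1)–(A4). There are $c>0$ and $n_0$ such that, if $n_0\le n\le N$ and $0\le\epsilon\le c\,(W(n)/n^2)^{\nu+1}$, then $R_\epsilon\ge\lfloor cW(n)\rfloor$.*

*Proof.* By descending to the larger child, we find in any tree a cluster $S$ with $N/3\le|S|\le2N/3$.

*Colouring.* Divide $\Omega$ into $n$ equal cells. Each holds between $N/(2n)$ and $2N/n$ nodes. Call a cell rich in $S$ if at least one sixth of its nodes are in $S$. Such cells hold at least $N/6$ nodes, so there are at least $n/12$ of them. The same is true for $S^c$, and every cell is rich in at least one of the two sets.

Colour red the cells rich only in $S$, colour blue those rich only in $S^c$, and split the others evenly between the colours. For large $n$ the union $E$ of the red cells is balanced.

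*Links.* Choose $L\ge1$ with $1/L\le\phi_\pm'\le L$ and put $K=2L+3$. A pair of cells $(I,J)$ is a *link of sign $\pm$* if

$$
1/n\le\pm(\phi_\pm(x)-y)\le K/n\qquad\text{for all }x\in I,\ y\in J .
$$

A link is *cut* if its cells have different colours. Let $m$ be the number of cut links. We claim that

$$
p(E)+n\mu(E)\le Cm. \tag{2.1}
$$

Let $z$ be a boundary point of $E$, between cells $J$ and $J'$. By (A4), $z\ge\phi_+(0)$ or $z\le\phi_-(1)$; by symmetry assume the former. Let $I$ be the first cell on which $\phi_+\ge z+2/n$. It exists for large $n$ because $\phi_+(1)>1$, and it is not the leftmost cell. Hence $\phi_+\le z+(2L+2)/n$ on $I$. Both $(I,J)$ and $(I,J')$ are therefore links, and one of them is cut. This gives $p(E)\le2m$.

Next, suppose a cell $I$ contains a point $x$ such that $\phi_+(x)\in\Omega$ has the opposite colour. The last cell $J$ lying to the left of $\inf_I\phi_+-1/n$ forms a link with $I$. Either this link is cut, or a boundary point of $E$ lies within $K/n$ of $\phi_+(x)$. Each boundary point accounts for $O(1)$ cells $I$ in this way. The same holds for $\phi_-$. So $n\mu(E)\le m+Cp(E)$, which proves (2.1).

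*A triangular matrix.* At least a quarter of the cut links have the same sign and the same colour of $I$. We treat sign $+$ with $I$ red; the other cases are symmetric. A fixed fraction of these links have their first cells in one short interval $X$. Choose its length so small that, with $Y$ the convex hull of the second cells,

$$
|y-\phi_+(x)|\le d_0\quad\text{on }X\times Y.
$$

In particular $y-x\ge d_0$ there.

Each cell is the first cell of at most $K$ of these links. We may therefore keep a fixed fraction of them whose first cells are separated by gaps larger than $KL/n$. By (2.1) we obtain links $(I_i,J_i)$, $1\le i\le2r$, ordered from left to right, with $r=\lfloor c_1W(n)\rfloor$ for a constant $c_1>0$. We may assume $r\ge1$. For $j>i$, the cell $J_j$ lies beyond the horizon of every point of $I_i$.

Let $u_i$ and $v_i$ be the normalized indicator vectors of $S\cap I_i$ and $S^c\cap J_i$. Each family is orthonormal. The matrix $M_{ij}=u_i^TAv_j$ is lower triangular, and richness and (A3) give

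$$
M_{ii}\ge c\,h\,\frac Nn\,n^{-\nu}=c\,n^{-\nu-1}. \tag{2.2}
$$

*Singular values.* We also have

$$
\sigma_j(M)\le\sigma_j(A[X,Y])\le Cj^{-\nu-1}. \tag{2.3}
$$

To prove the second inequality, divide $Y$ into $j\le N$ intervals of length at most $1/j$. In row $x$, approximate $\omega(x,\cdot)$ by a Taylor polynomial of degree $\nu$ on each interval lying to the left of $\phi_+(x)$, and by zero on the others. This approximation has rank at most $(\nu+1)j$.

The error in the kernel is $O(j^{-\nu})$ where $|y-\phi_+(x)|\le1/j$, and $O(j^{-\nu-1})$ elsewhere. All absolute row and column sums of the error matrix are thus $O(j^{-\nu-1})$, and so is its norm. Since $\|A[X,Y]\|\le C$, (2.3) follows.

Now compare (2.2) and (2.3) through the determinant, using $r!\ge(r/e)^r$:

$$
(cn^{-\nu-1})^{2r}\le\det M=\prod_{j\le2r}\sigma_j(M)\le(Cr^{-\nu-1})^r\,\sigma_{r+1}(M)^r .
$$

Hence $\sigma_{r+1}(A[S,S^c])\ge c\,(r/n^2)^{\nu+1}$. A perturbation of smaller norm leaves the rank of this block above $r$. ∎

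### 2.2. Curved horizons in heterogeneous media

A *word* on an interval $I$ is a composition $g$ of the maps $\phi_\pm$ and their inverses such that $I$ and all its successive images lie in $\Omega$. The triangle inequality and a change of variables give

$$
|\{x\in I:\ 1_E(g(x))\ne1_E(x)\}|\le C_g\,\mu(E). \tag{2.4}
$$

Intervals in this subsection have positive length.

**Lemma 2.3.** *Assume (A1) and the following.*

*(a) There is a map $T:\Omega\to\Omega$ with finitely many branches, each given by a word with derivative at least $4$.*

*(b) For any two intervals $I,J\subset\Omega$, some word maps a subinterval of $I$ into $J$.*

*Then $\mu(E)\ge c/\log(2+p(E))$ for every balanced $E$. Consequently $W(n)\ge cn/\log n$ for $n\ge2$.*

*Proof.* Let $P$ be the transfer operator of $T$ with respect to Lebesgue measure. For a piecewise $C^2$ map with slopes at least $4$, the Lasota–Yorke inequality [11] states that $\operatorname{Var}Pf\le\frac12\operatorname{Var}f+C\|f\|_1$. Iterating,

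$$
\operatorname{Var}P^jf\le2^{-j}\operatorname{Var}f+2C\|f\|_1 .
$$

In particular the functions $P^i1$ are uniformly bounded.

Let $j=\lceil\log_2(2+p(E))\rceil$ and $f=P^j1_E$. Then $\operatorname{Var}f\le C_1$ for a constant $C_1$, and $\int f\ge1/25$. The set $Z=\{1_E\circ T\ne1_E\}$ has measure $O(\mu(E))$ by (2.4). Hence

$$
\int_{\Omega\setminus E}f\le\sum_{i<j}|T^{-i}Z|=\sum_{i<j}\int_ZP^i1\le Cj\mu(E).
$$

Divide $\Omega$ into $\lceil50C_1\rceil$ equal intervals. The lower Riemann sum of $f$ is at least $1/50$, so $f\ge1/50$ on one of them, say $I$. Therefore $|I\setminus E|\le Cj\mu(E)$. The same argument for the complement gives an interval $J$ of the same partition with $|J\cap E|\le Cj\mu(E)$.

By (b), fix a word $g:I'\to J$ with $I'\subset I$ for each of the finitely many pairs $(I,J)$. Every $x\in I'$ lies outside $E$, or has $g(x)\in E$, or belongs to the set in (2.4). Thus $c\le|I'|\le Cj\mu(E)$, as claimed. The bound on $W(n)$ follows by treating $p(E)\ge n$ and $p(E)<n$ separately. ∎

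For a slowly varying horizon both maps $\phi_\pm$ are close to the identity. Nevertheless, any curvature of $\delta$ produces expanding words. We find them by approximating a flow with long compositions, a standard device for groups of local diffeomorphisms [16].

**Theorem 2.4.** *Let $\phi_\pm(x)=x\pm\delta(x)$, and assume (A2) and (A3). Suppose that either*

*(i) $\delta=\eta D$, where $D\in C^2[0,1]$ is positive and not affine, and $\eta>0$ is fixed below a threshold depending on $D$; or*

*(ii) $\delta$ is given by (1.2).*

*Then for all large $N$ and all small $\epsilon\ge0$,*

$$
R_\epsilon\ge c\,\min\Big\{\frac N{\log N},\ \frac{\epsilon^{-1/(\nu+1)}}{\log^2(1/\epsilon)}\Big\},
$$

*where the second term is omitted if $\epsilon=0$.*

*Proof.* Conditions (A1) and (A4) hold in both cases; in case (ii), $\max|\delta'|=\frac14\sqrt{40/e}<1$. It suffices to verify (a) and (b) of Lemma 2.3. Lemma 2.2 then applies with

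$$
n=\min\{N,\ \lfloor c'\epsilon^{-1/(\nu+1)}/\log(1/\epsilon)\rfloor\}
$$

for a small constant $c'$, and gives the assertion.

*Case (i).* Since $D$ is not affine, there is $x_0\in(0,1)$ with $D'(x_0)D''(x_0)\ne0$. After reflecting $\Omega$ if necessary, $\kappa=1/D'(x_0)$ is positive. The expansions below hold in $C^1$ on a fixed neighbourhood of $x_0$ as $\eta\to0$.

The word $\psi=\phi_+\circ\phi_-$ satisfies

$$
\psi(x)=x-\eta D(x)+\eta D(x-\eta D(x))=x-\eta^2DD'(x)+o(\eta^2).
$$

Let $l=\lfloor\kappa/\eta\rfloor$. The first $l$ iterates of $\psi$ move points by $O(\eta)$. Summing the displacements and multiplying the derivatives gives $\psi^l=\mathrm{id}-\kappa\eta DD'+o(\eta)$. Therefore

$$
g=\phi_+\circ\psi^l=\mathrm{id}+\eta V+o(\eta),\qquad V=D\,(1-\kappa D').
$$

Here $V(x_0)=0$ and $V'(x_0)=-\kappa D(x_0)D''(x_0)\ne0$.

Replace $g$ by $g^{-1}$ if $V'(x_0)<0$. Then there are $v,r>0$, independent of $\eta$, such that

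$$
1+v\eta\le g'\le1+4v\eta\quad\text{on }[x_0-r,x_0+r].
$$

Moreover, since $V$ changes sign at $x_0$, the map $g$ has a fixed point $z=x_0+o(1)$. For any fixed $M>0$, the power $G=g^{\lceil M/\eta\rceil}$ is therefore a word on

$$
U=\{x:\ |x-z|\le\tfrac r2e^{-4v(M+1)}\},
$$

and $G'\ge vM$ there. The length of $U$ does not depend on $\eta$.

Let $I\subset\Omega$ have length at most $\ell=2\eta\max D$. Apply $\phi_+$ or $\phi_+^{-1}$ until the left endpoint of $I$ reaches or passes $z$. This takes $O(1/\eta)$ steps, each with derivative $1+O(\eta)$. The derivatives of all these powers thus lie in $[1/C_2,C_2]$, with $C_2$ independent of $\eta$ and $M$. The successive images have length $O(\eta)$ and stay in $\Omega$, and the last one lies in $U$ for small $\eta$.

Take $M=4C_2/v$ and compose with $G$. We obtain a word on $I$ with derivative at least $4$. Dividing $\Omega$ into intervals of length at most $\ell$ proves (a).

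By repeating such words, we can map any interval onto one of length greater than $\ell$. The image contains an interval $[w,\phi_+(w))$. Every point of $\Omega$ is carried into $[w,\phi_+(w))$ by an integer power of $\phi_+$, with all intermediate points in $\Omega$. So some subinterval of any given $J$ is carried there too, which proves (b).

*Case (ii).* Here $\phi_+(1/2)=1$ and $\phi_-(1/2)=0$. Define

$$
T_0=\phi_+\ \text{ on }[0,\tfrac12),\qquad T_0=\phi_-\ \text{ on }[\tfrac12,1]. \tag{2.5}
$$

Then $T_0'=1+|\delta'|$, which equals $1$ only at $1/2$. Points near $1/2$ are mapped near $0$ or $1$, so $\inf(T_0^2)'>1$. A power of $T_0$ gives (a).

Every open interval has an iterate containing $1/2$, since otherwise its iterates would be intervals of exponentially growing length. Consider the first such iterate. It shows that any two open intervals are mapped by words onto neighbourhoods of $1/2$, which gives (b). ∎

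The dependence on $\epsilon$ in Theorem 2.4 is attained, up to logarithms, by the usual ordering. Round both ends of every horizon inward to multiples of $1/j$, where $j\le N$ is large. By (A3) and the row and column sums used for (2.3), this changes $A$ by $O(j^{-\nu-1})$ in norm. For a cluster that is an interval, it adds only $j$ breakpoints to the piecewise polynomials in Lemma 2.1. The usual tree therefore has rank

$$
O\big((\epsilon^{-1/(\nu+1)}+\log N)\log(N/\epsilon)\big).
$$

Apart from constants and logarithms, compression for these horizons thus begins when $\epsilon^{-1/(\nu+1)}$ falls below $N$, whatever tree is used. For $\epsilon=10^{-8}$ this number is $10^4$ for a $C^0$ kernel and about $464$ for a $C^1$ kernel. This is consistent with the transition reported in [21] at $N=2048$, although a different quadrature is used there.

### 2.3. Higher dimensions

For $d\ge2$ the horizon of a point is a whole sphere, and we show that it leaves no balanced set almost invariant.

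**Theorem 2.5.** *Let $d\ge2$ and $\omega(x,y)=k(x,y)\chi(|x-y|<\delta(x))$. Suppose that $\delta$ is smooth near $\Omega$, with $0<\delta<\sqrt d/2$ and $|\nabla\delta|<1$. Suppose that $k$ is locally Lipschitz off the diagonal and positive where $|x-y|=\delta(x)$. Then for all large $N$ and all small $\epsilon\ge0$,*

$$
R_\epsilon\ge c\min\{N,\ \epsilon^{-2d/(d+1)}\}.
$$

*If $k$ is Lipschitz on $\Omega\times\Omega$, the reverse inequality holds with another constant.*

*Proof.* For $|t|\le\frac12\min\delta$ let

$$
\mathcal M_tf(x)=\int_{\mathbb S^{d-1}}f\big(x+(\delta(x)+t)\theta\big)\,d\theta,
$$

where functions on $\Omega$ are extended by zero. Up to a smoothing operator, $\partial_t^j\mathcal M_t$ is a sum of two Fourier integral operators with phases $x\cdot\xi\pm(\delta(x)+t)|\xi|$ and symbols of order $j-(d-1)/2$. The mixed Hessians of the phases have determinants $1\pm\nabla\delta\cdot\xi/|\xi|\ne0$. Operators with such phases and symbols of order zero, compactly supported in $x$, are bounded on $L^2$ [20, Chapter IX, §3.1]. Hence, uniformly in $t$,

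$$
\|\partial_t^j\mathcal M_tf\|_{L^2(\Omega)}\le C_j\|f\|_{H^{j-(d-1)/2}(\mathbb R^d)}. \tag{2.6}
$$

*Every balanced cut is large.* We claim that for small $|t|$ and every measurable $E\subset\Omega$ with $1/3\le|E|\le2/3$,

$$
\langle1_E,\mathcal M_t1_{\Omega\setminus E}\rangle+\langle1_{\Omega\setminus E},\mathcal M_t1_E\rangle\ge c. \tag{2.7}
$$

Otherwise the left side tends to zero along sequences $t_i\to0$ and $1_{E_i}\rightharpoonup f$, where $0\le f\le1$. By Rellich's theorem the convergence is strong in $H^{-(d-1)/2}$. By (2.6) and density of continuous functions, $\mathcal M_{t_i}\to\mathcal M_0$ strongly on $L^2$. We may therefore pass to the limit and obtain

$$
f(x)(1-f(y))=(1-f(x))f(y)=0
$$

for almost all $(x,\theta)$ with $y=x+\delta(x)\theta\in\Omega$. Thus $f(x)=f(y)\in\{0,1\}$ for these pairs.

Fix an interior point $y_0$. Since $\delta<\sqrt d/2$, the segment from $y_0$ to a farthest corner contains an interior point $x_0$ with $y_0=x_0+\delta(x_0)\theta_0$ for a unit vector $\theta_0$. For $\theta_1\ne\theta_0$ close to $\theta_0$, the vectors $\theta_0+\nabla\delta(x_0)$ and $\theta_1+\nabla\delta(x_0)$ are linearly independent. It follows that

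$$
(x,\theta,\theta')\mapsto(x+\delta(x)\theta,\ x+\delta(x)\theta')
$$

is a submersion at $(x_0,\theta_0,\theta_1)$. Indeed, a covector annihilating the range of its differential has the form $(s_0\theta_0,s_1\theta_1)$ with $s_0(\theta_0+\nabla\delta)+s_1(\theta_1+\nabla\delta)=0$.

Hence $f(y)=f(y')$ almost everywhere on a product of two open sets, the first containing $y_0$. So $f$ is locally constant almost everywhere, and therefore equals $0$ or $1$ throughout $\Omega$. This contradicts $1/3\le\int f\le2/3$ and proves (2.7).

*A test operator.* Let $\beta$ equal $1$ on $[-2,-1]$, a polynomial on $[1,2]$, and zero elsewhere. Choose the polynomial so that the moments of $\beta$ of order less than $d$ vanish. For large $\lambda$ put

$$
G=\int\beta(\lambda t)\,\mathcal M_t\,dt\quad\text{on }L^2(\Omega).
$$

Its kernel is $g(x,y)=\beta(\lambda(|x-y|-\delta(x)))\,|x-y|^{1-d}$, and

$$
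\|G\|_{HS}\le C\lambda^{-1/2},\qquad\|G\|\le C\lambda^{-(d+1)/2}. \tag{2.8}
$$

The first bound follows from the size of the support of $g$. For the second, split a function at frequency $\lambda$. On the high frequencies use (2.6) with $j=0$. On the low frequencies use Taylor's formula in $t$, the vanishing moments, and (2.6) with $j=d$.

*Duality.* Take a cluster $S$ with $N/3\le|S|\le2N/3$, and let $E$ be the union of its grid cubes. Identify $A$ with the integral operator whose kernel $\omega_h$ equals $h^{-d}A_{ij}$ on the product of the $i$th and $j$th cubes.

Suppose $\lambda$ is large and $\lambda\le c/h$. Then $\omega_h\ge c$ on the part of the support of $g$ inside the horizon, and $\omega_h=0$ on the part outside. By (2.7),

$$
\iint|1_E(x)-1_E(y)|\,\omega_h\,g\ge c/\lambda .
$$

Partition $\Omega$ into a fixed number of cubes of diameter at most $\frac18\min\delta$. After exchanging $S$ and $S^c$ if necessary, we find two of them, $Q$ and $Q'$, such that the operator $F$ with kernel $\omega_h$ restricted to $(Q\cap E)\times(Q'\setminus E)$ satisfies $\langle F,G\rangle_{HS}\ge c/\lambda$. These two cubes are at least $\frac12\min\delta$ apart.

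Divide $Q'$ into $m^d$ subcubes, with $m\le1/h$, and freeze $y$ on each. This changes $\omega_h$ by $O(1/m)$, except on a set of measure $O(1/m)$ where the change is bounded. Since also $\operatorname{rank}F\le N$, we get

$$
\sum_{j>J}\sigma_j(F)^2\le CJ^{-1/d},\qquad\sigma_j(F)\le Cj^{-(d+1)/(2d)}. \tag{2.9}
$$

Von Neumann's trace inequality gives $c/\lambda\le\sum_j\sigma_j(F)\sigma_j(G)$. Let $0<\tau<1$. By (2.8) and (2.9), the terms with $j<\tau\lambda^d$ contribute at most $C\tau^{(d-1)/(2d)}/\lambda$. By Cauchy–Schwarz, those with $j>\lambda^d/\tau$ contribute at most $C\tau^{1/(2d)}/\lambda$. For a small fixed $\tau$ the remaining terms therefore contribute at least $c/(2\lambda)$. Using (2.8) once more,

$$
\sigma_{\lceil\tau\lambda^d\rceil}(A[S,S^c])\ge\sigma_{\lceil\tau\lambda^d\rceil}(F)\ge c\lambda^{-(d+1)/2}.
$$

Taking $\lambda$ to be a small multiple of $\min\{1/h,\epsilon^{-2/(d+1)}\}$ proves the lower bound.

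If $k$ is Lipschitz everywhere, the proof of (2.9) applies to the whole matrix $(h^d\omega(x_i,x_j))$. It differs from $A$ by a diagonal matrix, so the upper bound holds for every tree. ∎

## 3. The folding of the domain

We return to $d=1$. By Lemma 2.1, good clusters are sets that are almost invariant under both horizon maps. We obtain them by sorting the nodes according to an almost invariant function.

Call the horizon *symmetric* if, for $x,y\in\Omega$, we have $y=\phi_+(x)$ exactly when $x=\phi_-(y)$. Operators of divergence type have this property. In this case there is an exactly invariant function, and it leads to a direct solver in three steps.

**Step 1.** *Fold and sort.* Starting from $x$, apply $\phi_-$ for as long as the result stays in $\Omega$, and call the last point $t(x)$. Sort the nodes by $t$, and take the balanced binary tree on this order.

The function $t$ is strictly increasing on each of at most $m$ intervals, where $m=1+1/\min_x(x-\phi_-(x))$. By symmetry, $t(\phi_\pm(x))=t(x)$ whenever $\phi_\pm(x)\in\Omega$. Every cluster therefore differs in at most $2m$ nodes from the nodes of a set $E=t^{-1}([t_1,t_2])$ with $\mu(E)=0$ and $p(E)\le2m$. By Lemma 2.1, the matrix $\tilde A$ has HSS rank $r=O(m\Lambda)$ on this tree. The step costs $O(N\log N)$.

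**Step 2.** *Prepare fast products.* Compute the interpolants of Lemma 2.1 in $O(Nq^2\log N)=O(N\Lambda^2)$ operations. An entry of $\tilde A$ then costs $O(\Lambda)$.

To apply $\tilde A$ to a vector, form the running sums of its first $q$ moments within each dyadic interval, in the spirit of the partial sums in [21]. Each row consists of $O(\log N)$ polynomial pieces and $O(1)$ further entries, so a product costs $O(N\Lambda)$. Transposing this linear algorithm applies $\tilde A^T$ at the same cost. For a polynomial kernel, running sums over $\Omega$ suffice.

**Step 3.** *Compress and solve.* Martinsson's algorithm [15] builds the HSS representation of a matrix of HSS rank at most $r$. It uses $O(r)$ products of the matrix and its transpose with Gaussian vectors, $O(Nr)$ entries, and $O(Nr^2)$ further operations. The ranks of $\tilde A$ are exact, so the samples span the required spaces with probability one. The ULV algorithm [4] then solves the system in $O(Nr^2)$ operations.

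We have proved the following.

**Theorem 3.1.** *Assume (A1) and (A2), and let the horizon be symmetric. Then $R_\epsilon\le C\Lambda$.*

*Suppose also that the diagonal of $A$ is given, that $k$ and $\phi_\pm$ can be evaluated at unit cost, and that $A$ is invertible with $\epsilon\|A^{-1}\|<1$. Then, in exact arithmetic and with probability one, Steps 1–3 solve $\tilde Au=f$, where $\|A-\tilde A\|\le\epsilon$, in $O(N\Lambda^2+N\log N)$ operations.*

### 3.1. Two examples of non-divergence type

Without symmetry, folding is in general only approximate. In the following two cases it still matches the lower bounds.

*Example 1.* Let $\delta(x)=\delta_0+bx$ be positive on $\Omega$, with $0<|b|<1$. Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer, and put

$$
\rho=\frac{\log(1+b)}{\log(1+b)-\log(1-b)},\qquad
w_N=\min_{q=1,2,\dots}\big(q+N\|q\rho\|_{\mathbb Z}\big).
$$

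**Theorem 3.2.** *For this horizon, assume (A2)–(A4). Then $R_\epsilon\le C\Lambda w_N$. If $N$ is large and $\epsilon\le cN^{-2\nu-2}$, then also $R_\epsilon\ge\lfloor cw_N\rfloor$.*

*Proof.* Reflection replaces $b$ by $-b$ and $\rho$ by $1-\rho$, so assume $b>0$. We have $\delta(\phi_\pm(x))=(1\pm b)\delta(x)$. In the coordinate $t=\log\delta(x)$, which is bi-Lipschitz in $x$, the horizon maps become

$$
t\mapsto t+\alpha,\qquad t\mapsto t-\beta,\qquad\alpha=\log(1+b),\quad\beta=-\log(1-b).
$$

Note that $\rho=\alpha/(\alpha+\beta)$.

For the upper bound, fix $q$, let $\tau=(\alpha+\beta)/q$, and sort the nodes by $t\bmod\tau$. Up to $O(q)$ nodes, a cluster is the set of nodes in $E=\{t\in I+\tau\mathbb Z\}$ for an interval $I$, and $p(E)\le Cq$. Both $\alpha$ and $\beta$ are within $\tau\|q\rho\|_{\mathbb Z}$ of multiples of $\tau$. Hence $\mu(E)\le C\|q\rho\|_{\mathbb Z}$. Apply Lemma 2.1 and minimize over $q$.

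For the lower bound it suffices, by Lemma 2.2, to show $W(N)\ge cw_N$. If $\rho$ is rational then $w_N$ is bounded and there is nothing to prove. Let $\rho$ be irrational and let $E$ be balanced. Since $w_N\le N+1$, we may assume that $\mu(E)$ is below any fixed constant.

By (A4), the range of $t$ contains $J_0=[t(0),t(0)+\alpha+\beta)$. Every point of the range is carried into $J_0$ by boundedly many steps of $-\alpha$. So by (2.4) the relative measure $\theta$ of $E$ in $J_0$ is bounded away from $0$ and $1$.

On $J_0$, let $T$ add $\alpha$ if the result stays in $J_0$, and subtract $\beta$ otherwise. This is a circle rotation with rotation number $\rho$. Let $q_0=1,q_1,\dots$ be the denominators of the convergents of $\rho$. The Denjoy–Koksma inequality [8] states that the average of a function $f$ over $q_j$ consecutive iterates is within $\operatorname{Var}f/q_j$ of its mean. Also $\|1_E\circ T^i-1_E\|_1\le Ci\mu(E)$. With normalized measure on $J_0$, these give

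$$
c\le2\theta(1-\theta)=\|1_E-\theta\|_1\le Cp(E)/q_j+Cq_j\,\mu(E)\qquad\text{for all }j.
$$

For a large constant $K$, choose $j$ with $q_j\le Kp(E)<q_{j+1}$. The inequality at index $j+1$ yields $\mu(E)\ge c/q_{j+1}\ge c\|q_j\rho\|_{\mathbb Z}$. Therefore

$$
p(E)+N\mu(E)\ge c\,(q_j+N\|q_j\rho\|_{\mathbb Z})\ge cw_N .\qquad ∎
$$

Dirichlet's theorem gives $w_N=O(\sqrt N)$ for every slope, and this order is attained when $\rho$ is badly approximable. Since $\rho$ is a non-constant analytic function of $b$, almost every $b$ has $\|q\rho\|_{\mathbb Z}\ge q^{-1-o(1)}$, and then $w_N=N^{1/2+o(1)}$. The sequence $w_N$ is bounded exactly when $\rho$ is rational. For instance, $b=(\sqrt5-1)/2$ gives $\rho=1/3$.

*Example 2.* For the horizon (1.2), we label each point by the smallest number met along a short piece of its orbit. This is the winnowing rule of [18], applied to orbits instead of strings.

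**Theorem 3.3.** *Let $\phi_\pm(x)=x\pm\delta(x)$ with $\delta$ given by (1.2), and assume (A2) and (A3). Let $\epsilon=N^{-s}$ with fixed $s>\nu+1$. Then for all large $N$,*

$$
c\,\frac N{\log N}\le R_\epsilon\le C\,\frac N{\log N}.
$$

*Proof.* The lower bound follows from Theorem 2.4.

For the upper bound, use the map $T_0$ in (2.5). Apart from $x=1/2$, exactly one end of each horizon lies in $\Omega$. Hence $\mu(E)=|\{1_E\circ T_0\ne1_E\}|$. Put $m=\lfloor\frac18\log_2N\rfloor$, and divide $\Omega$ into $M=\lceil N^{1/4}\rceil$ equal cells. Number the cells by a uniformly random permutation. Let $t(x)$ be the smallest number among the cells containing $x,T_0x,\dots,T_0^{m-1}x$.

The map $T_0^j$ has at most $2^j$ branches, each of slope at least $1$. Thus $|T_0^{-j}Z|\le2^j|Z|$ for every measurable $Z$. For $j\ge2$ the slopes exceed a constant larger than $1$, so

$$
|\{y:\ |T_0^jy-y|\le1/M\}|\le C2^j/M .
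$$

For $j=1$ this set is empty, since $\delta\ge1/4$. Consequently $x,T_0x,\dots,T_0^mx$ lie in distinct cells for all $x$ outside a set of measure $O(m^22^m/M)=O(m^2N^{-1/8})$.

For such $x$, we have $t(T_0x)\ne t(x)$ only if the smallest of the $m+1$ numbers is the first or the last. This has probability $2/(m+1)$. We can therefore fix a numbering with

$$
|\{t\circ T_0\ne t\}|\le C/\log N .
$$

The function $t$ is constant on each of $O(2^mM)=O(N^{3/8})$ intervals. Each of its level sets has measure at most $2^m/M\le N^{-1/8}$, and so contains $O(N^{7/8})$ nodes.

Sort the nodes by $t$. Each cluster then differs in $O(N^{7/8})$ nodes from the nodes in a union $E$ of level sets. Such a union has $p(E)=O(N^{3/8})$ and $\mu(E)=O(1/\log N)$. Lemma 2.1 gives

$$
R_\epsilon\le C\big(N^{7/8}+N/\log N+\Lambda N^{3/8}\big)=O(N/\log N).\qquad ∎
$$

## 4. Conclusion

Whether a truncated kernel admits HSS compression depends on how its horizons fit together under iteration. Under the stated assumptions, a symmetric horizon in one dimension is harmless: after folding, even a discontinuous kernel has a direct solver of almost linear cost. For operators of non-divergence type, an affine horizon leads to a rotation, and the rank reflects its continued fraction. A small curved horizon, or the horizon (1.2), leads to an expanding map, and no tree gains more than logarithmic factors. In higher dimensions a jump defeats every tree even when the horizon is constant. In these last cases, the fast products and iterative solution proposed in [21] cannot be replaced by reordering followed by HSS compression.

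Several questions remain. We do not know whether the logarithm can be removed from $N/\log N$ in case (i) of Theorem 2.4; this is a problem of the same kind as the construction of monotone expanders [2]. Theorem 2.5 covers only kernels with a jump, and its duality argument does not extend as it stands to truncations of arbitrary order. Finally, the solver of Section 3 has been analysed only in exact arithmetic. Its constants and its behaviour in floating point remain to be tested.
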